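# Private Publication of Itemset Supports by Item Suppression in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Coherence protects a transaction from an attacker who knows a few of its items, and it is reached by suppressing items. Differential privacy protects against every attacker, and it is normally reached by adding noise. We show that suppression alone can deliver the stronger guarantee.

For fixed p and κ > 0, we give a polynomial-time algorithm that deletes item occurrences so that the *exact* supports of all itemsets of size at most p in the resulting database are (ε,δ)-differentially private. Only these supports are published. Suppose transactions have at most ℓ items. On every database, the expected loss is at most p times the least loss needed for (k,p)-coherence, plus an η fraction of the data. Here k = Õ(ℓ^{p+κ}/(ε²η³)) depends only polylogarithmically on the numbers of items and transactions.

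Conversely, for small δ, every private suppression algorithm must pay for removing the rare itemsets, and k cannot be lowered below order ℓ^{p−1}. Under the learning with errors assumption, no polynomial-time algorithm achieves our result by deleting whole transactions.

**Keywords:** Transaction database, coherence, item suppression, differential privacy

## 1. INTRODUCTION

### 1.1 Motivations

Xu, Wang, Fu and Yu [1] ask that a published transaction database invent nothing and that its supports be exact. They therefore reject randomized and synthetic data. They suppress items until no *mole* remains, where a mole is a small itemset that narrows a person down to a few transactions. The resulting notion, coherence, is close to the k^m-anonymity of [2]. It protects only against attackers of limited knowledge, and they regard this limit as the price of publishing anything. Two examples show the tension.

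**Example 1** A database holds k copies of {a,b} and Jane's transaction {a}. Every itemset that occurs has support at least k. Yet Sup(a) − Sup(ab) = 1, so the supports alone reveal that exactly one person has a without b. An attacker who knows the other transactions learns Jane's. ■

**Example 2** A publisher adds independent noise to each support, obtaining differential privacy [3]. The release may now report Sup(ab) > Sup(a), or a positive support for items that nobody holds together. Repairing the table until it fits *some* database does not help with the second problem, because that database may consist of invented transactions. ■

Can suppression by itself make exact supports differentially private? If it can, how much more does it cost than coherence?

Earlier positive answers concern histograms, in which each person contributes to one cell. Sampling and then removing small cells is differentially private [6][8]. Bansal et al. [7], the closest work, privatize a histogram by dropping a few records from each cell. If these methods treat each distinct transaction as a cell, they delete every unique transaction. If they treat each itemset separately, the answers need not come from one common database.

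Barak et al. [4] publish mutually consistent marginals, but take time exponential in the number of items and may invent transactions. Kaplan et al. [9] privately output a subspace of the span of the input that contains all but a few input vectors. Miranda-Pascual et al. [10] study suppression performed before a mechanism that is already private. We know of no earlier published algorithm that makes the exact supports of overlapping itemsets private by suppression alone.

### 1.2 Contributions

**Contribution 1** We give such an algorithm (Theorem 1). It runs in polynomial time for fixed p, and on every database it competes with the best coherent release for a suitably large k. It first draws a private noisy target. It then suppresses items so that all supports equal that target *exactly and simultaneously*. The difficulty is that deleting one item can change on the order of ℓ^{p−1} supports, and the transactions may overlap in an arbitrary pattern.

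**Contribution 2** We show that moles are the right measure of cost. For small δ, every private suppression algorithm must remove the moles of a smaller threshold (Theorem 2). Our threshold k is within a factor Õ(ℓ^{1+κ}) of the best possible, for constant ε and small constant η and δ (Theorem 3). Deleting single item occurrences, which [1] excludes, cannot be replaced by deleting whole transactions in polynomial time, assuming learning with errors (Theorem 4).

We depart from [1] in three ways. Supports are exact for the suppressed database rather than the original one, and private items may be suppressed too; differential privacy forces both. We also publish supports rather than transactions. If one-way functions exist, no polynomial-time private algorithm can output a database that approximately preserves all two-way marginals [5].

Several tools come from elsewhere. Private peeling by many threshold tests follows Dhulipala, Li and Liu [11]. Adjusting moments with a low-degree density follows O'Donnell and Zhao [12]. Our shrinking corrections resemble iterative absorption [14], and Lemma 2 selects a subset in the manner of spread arguments [15].

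Section 2 states the problem and proves the lower bounds. Section 3 gives the algorithm, and Section 4 proves its guarantees.

## 2. PROBLEM STATEMENTS

The universe has m items. A database D has at most n transactions, each with at most ℓ items, where 2 ≤ ℓ ≤ m. The bounds n and ℓ are public. Let N = Σ_{T∈D}|T|.

Fix an integer p ≥ 1. From now on, an *itemset* is a nonempty set of at most p items, public or private. Let I(T) be the family of itemsets contained in T, so that |I(T)| ≤ ℓ^p. Let Sup_D(β) count the transactions containing β, and let d(D) count the itemsets of positive support.

### 2.1 Private Suppression

**Definition 1** A *suppression algorithm* replaces each T ∈ D by a subset T\* ⊆ T, producing a database D\*. It publishes Y(D) = (Sup_{D\*}(β))_β. It is *(ε,δ)-private* if

Pr[Y(D) ∈ E] ≤ e^ε Pr[Y(D′) ∈ E] + δ

for all events E and all D, D′ that differ by adding or removing one transaction. Its *loss* is Σ|T∖T\*|. ■

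### 2.2 Moles/Information Loss

**Definition 2** An itemset β is a *k-mole* of D if 0 < Sup_D(β) < k. The database is *(k,p)-coherent* if it has no k-mole. Let M_k(D) be the least number of item occurrences whose deletion leaves no transaction containing a k-mole of the original D. ■

This is the (h,k,p)-coherence of [1], with h = 100% and all items treated as public.

**Observation 1** Every suppression that makes D (k,p)-coherent has loss at least M_k(D), whether it suppresses items globally or transaction by transaction. Indeed, a surviving mole would still have support between 1 and k−1.

### 2.3 Problem

We want an efficient private algorithm whose loss is bounded in terms of M_k(D). Running times count arithmetic operations and draws from Laplace and Gaussian distributions.

**Theorem 1** Fix p ≥ 1 and κ ∈ (0,1]. There is a constant C with the following property. Let ε, η ∈ (0,1], δ ∈ (0,1/2] and Λ = ln(nm/(δη)). There are (ε,δ)-private suppression algorithms, running in time polynomial in n, m and Λ, with these guarantees on every D.

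(a) The first has expected loss at most **p·M_k(D) + ηN**, where k = ⌈Cℓ^{p+κ}Λ^{p+2}/(ε²η³)⌉.

(b) The second changes at most η|D| + Cℓ^κΛ^{p+2}d(D)/(ε²η²) transactions in expectation.

If the time may grow by a factor 2^ℓ, the factor p in (a) becomes 1.

Part (a) can be useful even when n is far smaller than the number of possible itemsets. We prove Theorem 1 in Sections 3 and 4. The next three theorems show its limits. The first is the usual group privacy argument, as in [16].

**Theorem 2** For every (ε,δ)-private suppression algorithm, every D and every k, the loss is at least M_k(D) with probability at least 1 − δe^{εk}nℓ^p.

**Proof:** Let β be a mole with support j < k. If its j transactions are removed, its published support is surely zero. Applying privacy j times shows that β survives on D with probability at most δje^{εk}. The supports of all moles sum to at most nℓ^p. ■

For δ ≤ (nm)^{−3p}, the best possible loss on each database therefore lies between two costs of the same kind. It is at least M_{k₀}(D) with probability 1/2, for some k₀ = Θ(ε⁻¹ln(1/δ)). It is at most M_k(D) + ηN in expectation.

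Theorem 2 also shows that the dependence on d(D) in (b) is needed. If D lists each p-set once, all of its transactions must be changed with high probability.

**Theorem 3** For each p ≥ 2 there is c₀ > 0 such that the following holds for all large m. Let ℓ = m, n = ⌊c₀m^{p−1}⌋ and k = n/2^{p+1}. Every (1, 1/100)-private suppression algorithm has expected loss at least N/300 on some (k,p)-coherent database.

**Proof:** Let X be a uniformly random n×m binary matrix, whose rows are the transactions. Let X\* be its suppressed version, and let Y be the release. Entropies here are in bits.

*Few matrices share their supports.* Put m₁ = ⌈m/2⌉ and r = ⌊m/20⌋. Choose c₀ so that binom(r,p−1) ≥ n. For z ∈ {0,1}^{m₁}, let ψ(z) be the real vector of its multilinear monomials of degree at most p−1.

If a subspace V has dimension less than n, then {z : ψ(z) ∈ V} cannot shatter r coordinates. Otherwise the monomials in those coordinates would be linearly independent on this set. By the Sauer–Shelah lemma [18], the set has at most Σ_{i<r} binom(m₁,i) ≤ 2^{m₁/2} points.

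Let z₁,…,z_n be the rows of X restricted to the first m₁ columns. Given the earlier rows, ψ(z_i) lies in their span with probability at most 2^{−m/4}. So these vectors have rank below n/2 with probability at most 2^{n−nm/8}.

Now fix a support vector y, and suppose the rank is at least n/2. For X to have supports y, each remaining column must solve a linear system of that rank. Each does so independently, with probability at most 2^{−n/2}. For large m, it follows that at most 2^{0.9nm} matrices have supports y. Hence H(X\*|Y) ≤ 0.9nm.

*The release carries little information.* Fix all rows except one row T. Let μ_T be the law of Y, let μ̄ be its average over T, and let ν be the law when the row is absent. Put Q = (ν+μ̄)/2. Then μ_T/Q ≤ 2^{m+1} everywhere.

The set E on which μ_T > 2eν satisfies μ_T(E) ≤ μ_T(E)/2 + δ, so μ_T(E) ≤ 2δ. Outside E we have μ_T/Q ≤ 4e. Thus KL(μ_T‖Q) ≤ 4 + 0.02(m+1) ≤ 0.03m. This bounds the mutual information between T and Y given the other rows. The rows are independent, so I(X;Y) ≤ 0.03nm.

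*Conclusion.* Let the expected loss be ρnm, and let H₂ be the binary entropy function. Subadditivity and concavity give H(X|X\*) ≤ nm·H₂(ρ). Therefore

nm = H(X) ≤ I(X;Y) + H(X\*|Y) + H(X|X\*) ≤ (0.93 + H₂(ρ))nm.

This forces ρ ≥ 1/200. By Chernoff's bound, X is (k,p)-coherent with probability 1−o(1). Some coherent X therefore has expected loss at least nm/300 ≥ N/300. ■

For the last limit we use the *learning with errors* (LWE) assumption [17] with polynomial modulus. Let b ≥ 3 be any constant, let q be the least power of two above λ^b, and let z ∈ Z_q^λ be uniform. The assumption says that polynomially many samples (u, ⟨u,z⟩+e) cannot be distinguished from uniform samples in polynomial time. Here u is uniform, and e is a discrete Gaussian of width λ^{2/3}, truncated to |e| ≤ λ.

**Theorem 4** Assume LWE, fix an integer a ≥ 1, and let n = m^a and ℓ = m. No polynomial-time suppression algorithm has all three of these properties:

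1. It keeps or deletes each transaction whole.
2. It is (ε, 1/(4n))-private, for some ε.
3. On n uniformly random transactions, it keeps at least one with probability at least 1/2.

**Proof:** Take b = a+2 and m = (λ+1)log₂q. Then nλ < q/4 for large λ. Encode a vector (u,v) ∈ Z_q^{λ+1} as a transaction through its binary digits. The supports of single items then determine the sum, modulo q, of the vectors that are kept.

Given n challenge samples, choose i uniformly and add q/2 to v_i. Run the algorithm, and accept if transaction i is kept. On uniform samples, the database is uniform and independent of i, so we accept with probability at least 1/(2n).

On LWE samples, fix z and the samples. Consider the event that Σv − ⟨Σu,z⟩, summed over the kept transactions, is at distance more than q/4 from zero modulo q. This event is determined by the release. It occurs whenever i is kept, and it is impossible on the database without i. By privacy, we accept with probability at most 1/(4n). The advantage is at least 1/(4n), which contradicts LWE. ■

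In contrast, for a > p+κ and constant ε, Theorem 1(b) leaves almost all of these transactions intact.

## 3. SUPPRESSION ALGORITHM

Unnamed constants depend only on p and κ. Set

t = ⌈1/κ⌉, B = ℓ^{1/t} ≤ ℓ^κ, J = pt, c = 2^{p+1}.

Thus J is constant and B^J = ℓ^p. We also set

L = C₀Λ, u = η/C₁, K = C₂BL^{p+1}/(ε²η²), k = 12KLℓ^p/η,

choosing C₀, C₁, C₂ sufficiently large, in that order. Since M_k increases with k, it suffices to prove part (a) for this k.

Below, an event *holds reliably* if it fails with probability O(e^{−L}). We use only (nm)^{O(p)} such events. We choose C₀ so that they all hold together, except with probability min(δ,η)/10. We call that case a *good run*.

```
1. trim the privately detected moles            (part (a) only)
2. estimate supports; delete exposed transactions     (3.1)
3. give each remaining transaction a random role      (3.2)
4. draw a noisy integer target y                      (3.3)
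5. suppress items until the supports equal y          (3.3)
6. if step 5 fails, suppress everything
```
**Figure 1. Outline of the algorithm**

### 3.1 Identifying Exposed Transactions

**Trimming.** Add Laplace noise of scale 3ℓ^p/ε to every support. Let F contain the itemsets whose noisy support is at least 3k/4. In each transaction, choose a maximal family of disjoint itemsets outside F, and delete their items.

**Observation 2** On a good run, trimming loses at most p·M_k(D), and at most 2Nℓ^{p−1}/k itemsets remain.

Indeed, every noise is reliably at most k/4 in absolute value. So each chosen itemset is a k-mole, and any solution must delete one of its items. By maximality, every remaining itemset lies in F and so has original support at least k/2. The original supports sum to at most Nℓ^{p−1}.

With an extra factor 2^ℓ in time, we can instead delete a smallest set meeting every itemset of T outside F. This loses at most M_k(D).

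**Estimating.** From now on, T denotes a trimmed transaction. We maintain an estimate s_β for every itemset, initially n. Call β *live* if s_β ≥ K. Call T *active* if

Σ_{β∈I(T)} 1/s_β ≤ 1/K.  (1)

Let a_β be the number of active transactions containing β.

```
repeat
  forall live β do
    if s_β has a new value, draw ρ_β from Lap(s_β/(16L));
    draw a fresh ξ from Lap(s_β/(16L));
    β passes if a_β + ξ ≤ s_β/4 + ρ_β;
  halve s_β for every β that passed;
until no itemset passes;
delete the transactions that are not active;
```
**Figure 2. Private estimation of supports**

Estimates only decrease, so an inactive transaction stays inactive. There are O(m^p log n) rounds.

**Lemma 1** The record of passes and failures is (ε/3,0)-differentially private. On a good run, the following hold at termination.

(i) Every live β satisfies a_β ≥ s_β/8.

(ii) At most 2KLd transactions are deleted, where d is the number of itemsets occurring in the input to Figure 2.

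**Proof:** Call the rounds in which s_β = s the *epoch* (β,s). A fixed record determines all estimates and all active sets. Its probability is a product over epochs.

Add a transaction T. It changes each count by at most one. It affects only epochs (β,s) with β ∈ I(T) during which T is active at some time. In such an epoch, lower the threshold noise by 1, and lower the noise of the passing test, if there is one, by 2. This preserves all outcomes, in either direction between the two databases. So the epoch's factor changes by at most e^{48L/s}. This is the sparse vector argument [3].

Let s\* be the estimates in the last round in which T is active. The earlier values of s_β are 2s\*_β, 4s\*_β, and so on. By (1), the sum of 1/s over affected epochs is at most 2/K. The total privacy loss is at most 96L/K ≤ ε/3.

Reliably, each noise has absolute value at most s_β/16. A failed test then implies a_β ≥ s_β/8, which proves (i). A passed test implies a_β ≤ 3s_β/8. Hence a_β ≤ s_β holds throughout.

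For (ii), take a deleted transaction T. Let s⁻ be the estimates in its last active round, or the initial estimates if it was never active. Estimates at most halve in one round, so Σ_{β∈I(T)} 1/s⁻_β > 1/(2K).

For fixed β and s, at most s transactions containing β have s⁻_β = s. This is trivial for s = n. For smaller s, all of them were active when that epoch began. Each β takes at most L values of s. The sum over all deleted transactions is therefore at most Ld. ■

On a good run, the live itemsets are exactly those contained in active transactions. In particular, every nonempty subset of a live itemset is live.

### 3.2 Assigning Roles

Long transactions can make large corrections to the supports, but they make them imprecisely. Short ones are precise, but can correct little. We prepare a sequence of ever shorter sub-transactions, each level able to repair the error of the previous one.

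For a measure μ on sets, write μ[α] for the mass of the sets that contain α.

**Lemma 2 (Splitting)** Let |X| ≥ p. Give its p-subsets weights v_β ∈ [0,1] with total at most V, where V ≥ 1. Put v′_β = min(1, Bv_β). There is a measure ν on subsets of X such that:

- its total mass is at most c;
- ν[α] ≥ 1/B for every α ∈ I(X);
- every set in its support contains v′-weight at most cV.

**Proof:** Put W(∅) = 1. For 1 ≤ |γ| < p, put W(γ) = V⁻¹Σ_{β⊇γ}v_β. Then Σ_γ W(γ) ≤ 2^p.

For each γ with W(γ) ≥ 1/B, let

θ_γ = (B·W(γ))^{−1/(p−|γ|)} ≤ 1.

Form Z_γ by keeping γ, and keeping every other item of X independently with probability θ_γ. Let ν be Σ_γ 2W(γ)·Law(Z_γ), restricted to the sets of v′-weight at most cV. The first and third properties follow.

Fix a p-set β. Among its proper subsets with W(γ) ≥ 1/B, choose γ with the smallest θ_γ, and call this value θ. The empty set is a candidate, so γ exists. By this choice,

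B·W(γ′)θ^{p−|γ′|} ≤ 1 for every γ′ ⊊ β.

We have Pr[β ⊆ Z_γ] = 1/(B·W(γ)). Condition on this event, and group the p-sets by their intersection γ′ with β. The expected v′-weight of Z_γ is at most

1 + Σ_{γ′⊊β} BV·W(γ′)θ^{p−|γ′|} ≤ 2^pV.

By Markov's inequality, the restriction keeps at least half of the conditional mass. Thus ν[β] ≥ 1/B. Every smaller itemset lies in a p-subset of X, so it is covered too. ■

For each live α, define

w_α = max(K/s_α, ℓ^{−p}), v_α^j = min(1, B^j w_α).

For an active T, condition (1) gives Σ_{α∈I(T)}w_α ≤ 2. We now define measures μ₀^T,…,μ_J^T on subsets of T.

The measure μ₀^T puts mass 1 on T, and additional mass w_α on each α ∈ I(T). To pass from μ_j^T to μ_{j+1}^T, leave the sets of size at most p unchanged. Replace each larger set X by the measure of Lemma 2, using the weights v^j and V = 2c^j, multiplied by the mass of X.

**Observation 3** Induction on j gives the following.

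(i) The total mass of μ_j^T is at most 3c^j.

(ii) For α ∈ I(T), we have μ_{j+1}^T[α] ≥ μ_j^T[α]/B and μ_j^T[α] ≥ max(B^{−j}, w_α).

(iii) In every set in the support of μ_j^T, the p-subsets have total v^j-weight at most 2c^j.

Since v^J = 1, the sets at level J have size O(1). Define one last measure by replacing each level-J set with all of its itemsets, each inheriting the set's mass. We call these itemsets *atoms*. The atom α has mass μ_J^T[α], and the total mass of atoms is O(1).

Each active transaction now independently draws one role.

- It becomes the *level-j worker* X with probability u·μ_j^T({X}), for 0 ≤ j ≤ J.
- It becomes the *atom* α with probability u·μ_J^T[α].
- Otherwise it stays *intact*.

For large C₁, it stays intact with probability at least 1−η/3. Roles can be sampled in polynomial time by following the j splitting steps, scaling the masses by 1/c at each step, and assigning all unused probability to the intact role. The distribution of a role depends only on T and the estimates.

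Let R_β^j count the level-j workers containing β, and let E_β^j be its expectation. Let G_α count the atoms equal to α, so that G_α has expectation E_α^J. Lemma 1(i) and Observation 3 give, for live β,

E_β^0 ≥ us_β/8,  E_β^{j+1} ≥ E_β^j/B,  E_β^j ≥ uK/(8v_β^j) ≥ uK/8.  (2)

For the last inequality we used s_β ≥ K/w_β. Since uK ≥ 64L, Chernoff's bound shows that, reliably,

E_β^j/2 ≤ R_β^j ≤ 2E_β^j  and  G_β ≥ E_β^J/2.  (3)

### 3.3 Reaching the Target Exactly

Imagine that each worker keeps a uniformly random subset of its set, and that each atom is kept with probability 1/2. The expected support of β would be

b_β = Sup_intact(β) + 2^{−|β|}Σ_{j≤J}R_β^j + ½Σ_{α⊇β}G_α.

For each live β, let the target y_β be the integer nearest to b_β + √s_β·g_β, where the g_β are independent standard Gaussians. Set y_β = 0 for all other β.

We will bias the workers, one level at a time, to reach y. We use the following tail bound [13, Theorem 9.23]. If f has degree at most p on the uniform cube and x ≥ (2e)^{p/2}, then

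Pr[|f| > x‖f‖₂] ≤ exp(−p·x^{2/p}/(2e)).  (4)

**Lemma 3 (Biasing)** Given numbers (h_β)_{β∈I(X)}, put

ĥ_γ = Σ_{∅≠β⊆γ} 2^{|β|}(−1)^{|γ|−|β|}h_β.

Suppose Σ_{γ∈I(X)}ĥ_γ² ≤ (4eL)^{−p}. Then we can reliably sample, in polynomial time, a set X\* ⊆ X such that

|Pr[β ⊆ X\*] − 2^{−|β|} − h_β| ≤ 2e^{−L} for all β ∈ I(X).

**Proof:** For z ∈ {0,1}^X, let χ_γ(z) = Π_{i∈γ}(2z_i−1), and put f = Σ_γ ĥ_γχ_γ. These characters are orthonormal, so E f = 0 and E[fχ_γ] = ĥ_γ. Expanding χ_γ into monomials and inducting on |β| gives E[f·Π_{i∈β}z_i] = h_β.

Let f̃ = f·1[|f| ≤ 1]. By (4), Pr[|f| > 1] ≤ e^{−2L}. Cauchy–Schwarz then gives E|f−f̃| ≤ e^{−L}.

Sample z with probability proportional to 1+f̃(z). The normalizing constant and each unnormalized moment are within e^{−L} of their intended values, which proves the bound. To sample, draw z uniformly and accept it with probability (1+f̃(z))/2. Reliably, one of ⌈2L⌉ trials succeeds. ■

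Start with the residual r⁰ = y − b. For j = 0,…,J, each level-j worker X independently applies Lemma 3 with

h_β = r_β^j/R_β^j,

and its transaction is reduced to X\*. Let S_β^j be the support of β among these reduced transactions. Put

r_β^{j+1} = r_β^j − (S_β^j − 2^{−|β|}R_β^j).

**Lemma 4** On a good run, every application of Lemma 3 is valid, and |r_β^{J+1}| ≤ 2√(LE_β^J) for every live β.

**Proof:** Put Γ = 32LB/u. We show by induction that

(r_β^j)² ≤ ΓE_β^j for 0 ≤ j ≤ J.  (5)

Reliably |g_β| ≤ √(2L), so (r_β^0)² ≤ 4Ls_β. By (2), this proves the case j = 0.

Assume (5) at level j, and take a worker X. By (3), h_β² ≤ 4Γ/E_β^j. Expected supports decrease as the itemset grows, so

ĥ_γ² ≤ 4·9^p·Γ/E_γ^j.

Suppose |X| ≥ p. Charge each γ ∈ I(X) to a p-subset of X containing it. By monotonicity, (2) and Observation 3(iii),

Σ_{γ∈I(X)} 1/E_γ^j ≤ 2^p Σ_{β⊆X, |β|=p} 8v_β^j/(uK) = O(1/(uK)).

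If |X| < p, the same bound follows directly from (2). Therefore

Σ_γ ĥ_γ² = O(LB/(u²K)) ≤ (4eL)^{−p}

for large C₂, and Lemma 3 applies.

Condition on the earlier levels. The mean of r_β^{j+1} has absolute value at most 2ne^{−L} ≤ 1. Hoeffding's inequality and (3) show that, reliably,

|r_β^{j+1}| ≤ √(LR_β^j) + 1 ≤ 2√(LE_β^j).

For j < J, the bound E_β^j ≤ BE_β^{j+1} gives (5) at the next level. For j = J, this is the claimed estimate. ■

The atoms remove the remaining error. Let

z_β = y_β − Sup_intact(β) − Σ_j S_β^j = ½Σ_{α⊇β}G_α + r_β^{J+1}.

The first expression shows that z_β is an integer. For each live β, define the integer

A_β = Σ_{live α⊇β}(−1)^{|α|−|β|}z_α.

Keep A_β of the atoms equal to β, and empty the others.

**Lemma 5** On a good run, 0 ≤ A_β ≤ G_β for all live β, and the final supports equal y.

**Proof:** The live family is closed under nonempty subsets. Möbius inversion therefore gives

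Σ_{α⊇β}A_α = z_β  and  A_β = G_β/2 + Σ_{α⊇β}(−1)^{|α|−|β|}r_α^{J+1}.

Each level-J set contains O(1) itemsets, so Σ_{α⊇β}E_α^J = O(E_β^J). By Lemma 4, (2) and (3),

|A_β − G_β/2| ≤ 2√(8L/(uK))·Σ_{α⊇β}E_α^J ≤ E_β^J/4 ≤ G_β/2

for large C₂. So the required atoms are available, and they contribute exactly z_β to each live β. No other itemset occurs in an active transaction. ■

If an operation above is undefined, a hypothesis of Lemma 3 fails, sampling fails, or the final supports differ from y, the algorithm empties every transaction. Its release is thus *always* the exact support vector of a suppression of D.

## 4. PRIVACY AND INFORMATION LOSS

This section completes the proof of Theorem 1.

### 4.1 Privacy

First consider the mechanism that outputs y directly. It is defined on every run, good or not.

The set F is (ε/3,0)-private, because one transaction changes at most ℓ^p supports, each by one. Given F, each transaction is trimmed on its own, so neighboring databases remain neighbors. The estimates are then (ε/3,0)-private by Lemma 1.

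Condition on F and the estimates, and add a transaction T. The roles of the other transactions keep the same distribution, so we may fix them. If T is inactive, b is unchanged. If T is active, fix its role as well. It changes b_β by some Δ_β ∈ [0,1], and only for β ∈ I(T). By (1),

Σ_β Δ_β²/s_β ≤ 1/K.

Hence the vector (b_β/√s_β) moves by at most K^{−1/2} in Euclidean norm. Unit Gaussian noise gives (ε′,δ′)-privacy, for ε′ < 1, whenever this distance is below ε′/√(2ln(1.25/δ′)) [3, Theorem A.1]. For large C₂, this holds with ε′ = ε/3 and δ′ = δ/2. Rounding and averaging over roles preserve the guarantee.

By composition, y is (ε,δ/2)-private. On every input, the actual release differs from y with probability at most δ/10, by Lemma 5. It is therefore private with parameters ε and

δ/2 + (1+e^ε)δ/10 ≤ δ.

### 4.2 Loss

For part (a), there are four contributions.

- On a good run, trimming loses at most p·M_k(D), by Observation 2.
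- On a good run, Figure 2 loses at most ℓ·2KL·2Nℓ^{p−1}/k = ηN/3, by Observation 2 and Lemma 1.
- Workers and atoms lose at most ηN/3 in expectation.
- Runs that are not good contribute at most ηN/10.

The sum is at most p·M_k(D) + ηN. Exact trimming replaces p by 1.

For part (b), omit trimming. On a good run, Figure 2 deletes at most 2KLd(D) transactions. Workers, atoms and bad runs change at most η|D| more in expectation. Since B ≤ ℓ^κ, the stated bound follows.

### 4.3 Efficiency

There are at most m^p itemsets and O(m^p log n) estimation rounds. Each role requires O(1) splitting steps, and each worker evaluates a polynomial with at most ℓ^p terms O(L) times. The final inversion has at most m^{2p} terms. For fixed p and κ, the total time is polynomial. This proves Theorem 1. ■

## 5. CONCLUSION AND FUTURE WORK

A publisher of itemset supports can have both truthful numbers and protection against arbitrary prior knowledge. Item suppression provides both in polynomial time for fixed p. On every database, its cost is bounded above and, for small δ, below in terms of the cost of eliminating moles, at two different thresholds.

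Two gaps remain. For constant ε and small constant η, the threshold needed to compete with coherence lies between order ℓ^{p−1} and ℓ^{p+κ}, up to logarithms, and we have not determined it. Our constants and logarithmic factors are also large, and we have not tested the algorithm. A practical version would need a more economical sequence of workers.

## 6. REFERENCES

[1] Y. Xu, K. Wang, A. W.-C. Fu and P. S. Yu. Anonymizing Transaction Databases for Publication. KDD 2008.

[2] M. Terrovitis, N. Mamoulis and P. Kalnis. Privacy-Preserving Anonymization of Set-Valued Data. VLDB 2008.

[3] C. Dwork and A. Roth. The Algorithmic Foundations of Differential Privacy. Foundations and Trends in Theoretical Computer Science, 2014.

[4] B. Barak, K. Chaudhuri, C. Dwork, S. Kale, F. McSherry and K. Talwar. Privacy, Accuracy, and Consistency Too: A Holistic Solution to Contingency Table Release. PODS 2007.

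[5] J. Ullman and S. Vadhan. PCPs and the Hardness of Generating Private Synthetic Data. TCC 2011.

[6] N. Li, W. Qardaji and D. Su. On Sampling, Anonymization, and Differential Privacy. ASIACCS 2012.

[7] A. Bansal, R. Chunduru, D. Data and M. Prabhakaran. Flexible Accuracy for Differential Privacy. arXiv:2110.09580.

[8] R. Bild, K. A. Kuhn and F. Prasser. SafePub: A Truthful Data Anonymization Algorithm with Strong Privacy Guarantees. PoPETs 2018.

[9] H. Kaplan, Y. Mansour, S. Moran, U. Stemmer and N. Tur. On Differentially Private Linear Algebra. arXiv:2411.03087.

[10] À. Miranda-Pascual, J. Parra-Arnau and T. Strufe. The Adverse Effects of Omitting Records in Differential Privacy. arXiv:2601.05180.

[11] L. Dhulipala, G. Z. Li and Q. C. Liu. Near-Optimal Differentially Private k-Core Decomposition. arXiv preprint, 2023.

[12] R. O'Donnell and Y. Zhao. On Closeness to k-Wise Uniformity. RANDOM 2018.

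[13] R. O'Donnell. Analysis of Boolean Functions. Cambridge University Press, 2014.

[14] S. Glock, D. Kühn, A. Lo and D. Osthus. The Existence of Designs via Iterative Absorption. Memoirs of the AMS, 2023.

[15] R. Alweiss, S. Lovett, K. Wu and J. Zhang. Improved Bounds for the Sunflower Lemma. Annals of Mathematics, 2021.

[16] M. Götz, A. Machanavajjhala, G. Wang, X. Xiao and J. Gehrke. Publishing Search Logs: A Comparative Study of Privacy Guarantees. TKDE, 2012.

[17] O. Regev. On Lattices, Learning with Errors, Random Linear Codes, and Cryptography. Journal of the ACM, 2009.

[18] N. Sauer. On the Density of Families of Sets. Journal of Combinatorial Theory, Series A, 1972.
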